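# Tight Approximation Bounds for Channel Assignment in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft edge coloring, we color the edges of a simple graph so that each node $v$ sees at most $C_v$ colors, where $C_v$ is its number of wireless cards. The goal is to minimize the number of conflicts between adjacent edges. Constant-factor approximations are known when all $C_v$ equal $k$, and when every $C_v$ is $1$ or $k$. We consider general heterogeneous networks.

Fix $r\le k$. Suppose that every node has between $r$ and $k$ cards and that at least $k$ channels are available. We show that, unless P = NP, the best approximation ratio achievable in polynomial time is
$$\Theta\!\left(\frac{k^{1/r}}{\min\{r,\;1+\ln k^{1/r}\}^{2}}\right),$$
with absolute implied constants. The ratio is thus $\Theta(k)$ for $r=1$ and $\Theta(\sqrt k)$ for $r=2$, and it stays bounded exactly when $r=\Omega(\log k)$. For an arbitrary fixed set of card counts, we determine the best ratio up to a factor polynomial in the smallest count.

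If single-card nodes are allowed and $k$ is part of the input, the problem is NP-hard to approximate within $|E|^{1-\epsilon}$. We prove the same bound for min-max edge $q$-coloring, for every fixed $q\ge2$.

## 1 Introduction

Two nodes of a wireless network can communicate only if each has a card tuned to a common channel. Consider a station with two cards that is linked to three access points. Two of the three links must share a channel, however well the access points are equipped. An access point that serves many such stations can therefore use its cards only if the stations make suitably different choices. Each station, in turn, has to serve neighbors of many sizes with its few cards.

Soft edge coloring models this situation. Channels are colors, node $v$ may see at most $C_v$ of them, and we minimize the number of pairs of adjacent edges with the same color. Kari [1] defines the problem for arbitrary $C_v$ and gives algorithms for two cases: $C_v=k$, and $C_v\in\{1,k\}$. In both cases, all nodes that have a choice can share one set of $k$ colors. In general no such set exists, and we show that the problem then behaves very differently.

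Let the card counts come from a fixed finite set $S$, with $r=\min S$ and $k=\max S$, and let at least $k$ channels be available. Define
$$t=k^{1/r},\qquad \ell=\min\{r,\,1+\ln t\},\qquad \alpha=\alpha(r,k)=t/\ell^2 .$$
Note that $t\ge\alpha\ge t/(1+\ln t)^2>1/2$. Let $\rho(S)$ be the largest $\rho$ such that $S$ contains $k_0<k_1<\dots<k_r$ with $k_j\ge\rho k_{j-1}$ for all $j$. If $|S|\le r$, put $\rho(S)=1$.

In Section 2 we give a combinatorial algorithm for $r\ge2$. It achieves ratio $O(\alpha)$, and with other parameters it achieves ratio $O(r\rho(S))$.

In Section 3 we show that, for $r\ge2$ and $S=\{r,\dots,k\}$, the ratio $O(\alpha)$ is best possible up to an absolute constant unless P = NP. For every other $S$ with $r\ge2$ we obtain the lower bound $\Omega(\rho(S)/r^3)$. Both bounds hold on bipartite graphs.

Section 4 treats $r=1$. If $q$ is the second smallest count in $S$, the approximation threshold lies between $k/q$ and $k/q+1$. For $S=\{1,\dots,k\}$ this is again $\Theta(\alpha)$. The same section proves $|E|^{1-\epsilon}$-hardness when single-card nodes are allowed and $k$ is part of the input, and also for min-max edge $q$-coloring. For soft edge coloring with $r\ge2$, our reductions need $k$ to be fixed.

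### 1.1 Related Work

**Soft edge coloring.** The closest work is [1], together with the earlier paper of Kari, Kim, Lee, Russell and Shin [2]. The report [1] gives ratio $1+|V|/|E|$ for $S=\{k\}$ and ratio $2-1/k$ for $S=\{1,k\}$. It improves the latter by semidefinite programming when exactly $k$ channels are available, and it shows NP-hardness in both cases. We know of no earlier result that rules out a constant ratio for the general problem. Hsu, Liu, Wang and Wu [3] study a related model in which the size of each color class at a node is bounded.

**Edge $q$-coloring.** An edge $q$-coloring lets every node see at most $q$ colors, with no limit on the total number. Larjomaa and Popa [4] introduced *min-max edge $q$-coloring*, which minimizes the size of the largest color class. They proved it NP-hard and asked for hardness of approximation results. Mincu and Popa [5] asked for a constant-factor approximation. Theorem 13 answers both questions.

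**Techniques.** Our algorithm shifts a geometric sequence at random, a standard device (see, for example, [6]). The reduction in Section 3 starts from the 2-to-1 Games Theorem [7, 8]. It follows the long-code scheme of Khot, Kindler, Mossel and O'Donnell [10] and uses the invariance principle of Mossel, O'Donnell and Oleszkiewicz [11]. The gadget in Section 4 is a form of no-rainbow coloring with constants, which is known to be NP-hard [12] (see also [13]). Using up the cards of a node in order to imitate a smaller node is an idea from [4].

### 1.2 Problem Definition

The input is a simple graph $G=(V,E)$ with card counts $C_v\in S$, and a number of channels $C_G\ge k$, possibly infinite. We call this an *$S$-network*. The *palette* of $v$ is the set of colors on its edges. A coloring is *feasible* if it uses at most $C_G$ colors and each palette has size at most $C_v$.

Let $E_i(v)$ be the set of edges of color $i$ at $v$. As in [1], we minimize
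$$CF_G=\sum_v CF(v),\qquad CF(v)=\sum_i|E_i(v)|^2 .$$
Thus $CF(v)$ counts the ordered pairs of equally colored edges at $v$, including the pairs $(e,e)$. If $v$ has degree $d_v$, then every feasible coloring satisfies
$$CF(v)\ge\max\{d_v,\ d_v^2/C_v\}.\tag{1}$$

We write $[n]=\{1,\dots,n\}$. A hardness statement with a factor below $1$ is regarded as empty.

## 2 Algorithms for Networks where $C_v\ge2$

**Theorem 1.** *Fix $S$ with $r=\min S\ge2$. Soft edge coloring on $S$-networks has deterministic polynomial-time algorithms with ratios $O(\alpha(r,k))$ and $O(r\rho(S))$. The implied constants are absolute.*

### 2.1 Outline of the Algorithm

A well-equipped node with $C$ cards reserves half of them for the colors $1,\dots,\lfloor C/2\rfloor$. Its smaller neighbors have to spread their edges over this range. Each neighbor can afford only a few colors, and these must serve all values of $C$ at once. We describe its choice by a random map from card counts to colors.

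**Definition 1.** A *plan* consists of:

- an integer $b$ with $1\le b<r$;
- a division of $S$ into *small* and *large* counts, where every large count is at least $2r$ and exceeds every small count;
- a random map $\Lambda$, called a *ladder*, that sends each large count $C$ to a color in $[\lfloor C/2\rfloor]$.

The plan has *quality* $\beta$ if the following hold.

- **(P1)** $r\le\beta b$, and $C\le\beta b$ for every small $C$.
- **(P2)** $\sum_c\Pr[\Lambda(C)=c]^2\le\beta/C$ for every large $C$.
- **(P3)** Let $I_1,\dots,I_b$ be sets of large counts such that no member of a set exceeds a member of a later set. Then $\sum_i|\Lambda_i(I_i)|\le r-b$ for all possible ladders $\Lambda_1,\dots,\Lambda_b$.

We call a node small or large according to its card count.

### 2.2 Algorithm

**Algorithm LadderColoring.** All random choices are independent.

STEP 1: Give each edge with two small ends a uniformly random color from $[b]$.

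STEP 2: Direct each remaining edge toward the end with more cards, breaking ties arbitrarily. The head of the edge is large.

STEP 3: Let $g_v=b$ if $v$ is small, and $g_v=b\lfloor C_v/(2r)\rfloor$ if $v$ is large. Sort the edges leaving $v$ by the card counts of their heads. Cut this list into $g_v$ consecutive groups whose sizes differ by at most one.

STEP 4: Draw a ladder $\Lambda$ for each group. An edge of the group with head $w$ receives the color $\Lambda(C_w)$.

### 2.3 Analysis

Theorem 1 follows from three lemmas. The first analyzes the algorithm, and the other two supply plans.

**Lemma 2.** *For a plan of quality $\beta$, the coloring is always feasible, and its expected cost is at most $(1+5\beta)\,OPT$.*

*Proof.* By (P3), any $b$ consecutive groups of a node use at most $r-b$ colors. A small node has no incoming edge, so it sees at most $b+(r-b)\le C_v$ colors. A large node sees at most $C_v/2$ colors on incoming edges, and at most $\lfloor C_v/(2r)\rfloor(r-b)\le C_v/2$ on outgoing edges. All colors lie in $[k]$.

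Now consider two distinct edges at $v$.

- If one of them is colored in Step 1, then $v$ is small. The edges agree with probability at most $1/b\le\beta/C_v$.
- If they lie in different groups, their colors are independent, and both heads have at least $C_v$ cards. By (P2) and Cauchy–Schwarz, they agree with probability at most $\beta/C_v$.
- If they lie in the same group, they have the same tail. This tail is $v$, since $G$ is simple. There are at most $d_v(\lceil d_v/g_v\rceil-1)\le d_v^2/g_v$ such ordered pairs, and (P1) gives $g_v\ge C_v/(4\beta)$.

Hence $\mathbb E\,CF(v)\le d_v+5\beta d_v^2/C_v$. The lemma follows from (1). ∎

**Lemma 3.** *There is a plan of quality $O(\alpha)$.*

*Proof.* Put $T=\mathrm e^4t$, $b=\max\{1,\lfloor r/\ln T\rfloor\}$ and $B(C)=\lfloor C/2\rfloor$. Call $C$ large if $B(C)\ge\max\{r,\alpha\}$. Choose $\theta$ uniformly from $[0,\ell)$, and let
$$y_j=k\,\mathrm e^{\theta}\,T^{-j}\qquad(j=1,2,\dots).$$
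Let $Y(C)$ be the largest $y_j$ that is at most $B(C)$, and set $\Lambda(C)=\lceil Y(C)\rceil$.

*(P1).* We have $r/b\le2\ln T=8+2\ln t$. This is $O(\alpha)$, because $\alpha\ge t/(1+\ln t)^2$. Every small count is at most $3\max\{r,\alpha\}$.

*(P2).* The variable $y_j$ has density $1/(\ell y)$ on $[kT^{-j},\,k\mathrm e^\ell T^{-j})$. These intervals are disjoint, since $\mathrm e^\ell\le T$. So $Y(C)$ has a density $f$ with $f(y)\le1/(\ell y)$.

Moreover $Y(C)\ge B(C)/T$. Indeed, either $Y(C)=y_1\ge k/T$, or the preceding term $T\,Y(C)$ exceeds $B(C)$. Applying Cauchy–Schwarz on each unit interval gives
$$\sum_c\Pr[\Lambda(C)=c]^2\le\int f^2\le\int_{B(C)/T}^\infty\frac{dy}{\ell^2y^2}=\frac{T}{\ell^2B(C)}\le\frac{3\mathrm e^4\alpha}{C}.$$

*(P3).* Suppose first that $r\ge\ln T$. The index $j$ with $Y(C)=y_j$ equals $\max\{1,\lceil\log_T(k\mathrm e^\theta/B(C))\rceil\}$. For $C'\le C\le C''$ it takes at most $2+\log_T(B(C'')/B(C'))$ values. Over $I_1,\dots,I_b$, these bounds sum to at most
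$$2b+\log_Tk=2b+r-\frac{4r}{\ln T}\le r-2b .$$

Suppose next that $r<\ln T$, so $b=1$. Since $\ell^2\mathrm e^\ell\le r^2\mathrm e^r\le\mathrm e^{4(r-1)}$, we have
$$y_{r-1}\le t\,\mathrm e^{\ell-4(r-1)}\le\alpha\le B(C)$$
for every large $C$. So only $y_1,\dots,y_{r-1}$ are used. ∎

**Lemma 4.** *There is a plan of quality $2r\rho$, where $\rho=\rho(S)$.*

*Proof.* Let $x_0=r$. For as long as possible, let $x_i$ be the least member of $S$ that exceeds $\rho x_{i-1}$. By the definition of $\rho$, there is no $x_r$.

Put $b=1$, and call $C$ large if $C>2r\rho$. A large $C$ lies in $[x_i,\rho x_i]$ for a unique $i\in[r-1]$, and then $x_i>2r$. For each such $i$, choose one uniform color from $[\lfloor x_i/2\rfloor]$, and let $\Lambda$ take this value on all large counts in $[x_i,\rho x_i]$. Conditions (P1) and (P3) are immediate. The sum in (P2) is at most $3/x_i\le3\rho/C$. ∎

*Proof of Theorem 1.* For fixed $S$, a ladder has a fixed finite distribution. We may take its probabilities to be rational, at the cost of a factor $2$ in $\beta$. The objective is a sum of terms that each depend on at most two random choices. So the method of conditional expectations makes Lemma 2 deterministic. Now apply Lemmas 3 and 4. ∎

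## 3 Best Possible Approximation unless P = NP

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Fix $S$ with $r=\min S\ge2$, and fix any $C_G\ge k$. Soft edge coloring on bipartite $S$-networks is NP-hard to approximate*

*(a) within $c_0\,\alpha(r,k)$, if $S=\{r,\dots,k\}$;*

*(b) within $c_0\,\rho(S)/r^3$, for every $S$.*

Both parts come from the following proposition.

**Proposition 6.** *There is an absolute integer constant $A$ with the following property. Let $2\le r\le m\le2r$ and $T\ge2$. Let $r=k_0<k_1<\dots<k_m$ be integers with $k_j\ge Tk_{j-1}$ for all $j$, and with $k_1\ge Ar^4$. Put $\gamma=(m-r+1)/m$. Then, for any $C_G\ge k_m$, it is NP-hard to approximate soft edge coloring on bipartite $\{k_0,\dots,k_m\}$-networks within $\gamma^2T/100$.*

*Proof of Theorem 5 from Proposition 6.* (a) Let $m=r-1+\lceil r/\ell\rceil$. Then $r\le m\le2r$ and $\gamma\ge1/(2\ell)$.

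If $\ell=r$, then $m=r$. Otherwise $m-r<r/\ell$ and $\ln t<\ell$. In both cases $t^{m-r}\le\mathrm e^r$, so $t^m\le\mathrm e^mk$.

Let $T=\lfloor t/(16\mathrm eA)\rfloor$. If $T<2$, then $\alpha<32\mathrm eA$, and the claim is empty for small $c_0$. Otherwise put $k_j=Ar^4T^j$ for $j\in[m]$. Since $r^4\le m^4\le16^m$, we get $k_m\le k$. The proposition gives the factor $T/(400\ell^2)=\Omega(\alpha)$.

(b) We may assume $\rho(S)\ge Ar^3$. Take the chain that defines $\rho(S)$ and replace its first term by $r$. Apply the proposition with $m=r$ and $T=\rho(S)$. ∎

In the rest of this section we write $k=k_m$.

### 3.1 Outline of the Reduction

We build *clients* with $r$ cards, and *hubs* on $m$ levels, where a hub of level $j$ has $k_j$ cards. One further node, the *anchor*, takes up a card of every client.

In a yes-instance, a single remaining card per client serves the hubs of all levels well. In a no-instance, a hub sees client palettes with nearly the same statistics as the other hubs around it. A card can then be useful on only one level. Since $r-1$ cards cannot serve $m$ levels, many edges must fall back on the few colors of lower levels.

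### 3.2 Preliminaries

We use two known results.

A *2-to-1 game* is a biregular bipartite graph on $U\cup W$, with a 2-to-1 map $\pi_e:[2R]\to[R]$ on every edge. Labels $a_u\in[R]$ and $a_w\in[2R]$ *satisfy* the edge $e=uw$ if $\pi_e(a_w)=a_u$.

**Fact A** ([7, 8]; see [9, Theorem 2.1] for the unweighted biregular form). *For every $\epsilon>0$ there is $R$ such that it is NP-hard to distinguish games in which some labeling satisfies at least a $1-\epsilon$ fraction of the edges (yes-instances) from games in which no labeling satisfies more than an $\epsilon$ fraction (no-instances).*

Let $f:[K]^J\to[0,1]$, where $[K]^J$ has the uniform measure, and let $f=\sum_{I\subseteq J}f_I$ be its orthogonal (Efron–Stein) decomposition. Define
$$\mathrm{Inf}_\iota^{\le d}(f)=\sum_{I\ni\iota,\ |I|\le d}\|f_I\|_2^2,\qquad \mathbb S_\lambda(f)=\sum_I\lambda^{|I|}\|f_I\|_2^2 .$$
The influence $\mathrm{Inf}_\iota^{\le d}(f)$ is convex in $f$ and at most $1$, and its sum over $\iota$ is at most $d$. Also $\mathbb S_\lambda(f)=\mathbb E[f(y)f(y')]$, where each coordinate of $y'$ copies that of $y$ with probability $\lambda$ and is resampled otherwise.

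**Fact B.** *For $K\ge2$, $0\le\lambda<1$ and $\eta>0$, there are $d$ and $\delta>0$, independent of $J$, such that*
$$\max_\iota\mathrm{Inf}_\iota^{\le d}(f)\le\delta\quad\Longrightarrow\quad\mathbb S_\lambda(f)\le(\mathbb Ef)^{2/(1+\lambda)}+\eta .$$

Indeed, [11, Theorem 4.4], in its low-degree form (see also [10]), bounds $\mathbb S_\lambda(f)$ up to $\eta$ by the stability of a Gaussian half-space of measure $\mathbb Ef$. By Gaussian hypercontractivity [14], that stability is at most $(\mathbb Ef)^{2/(1+\lambda)}$.

Put $K=k-1$. Let $\mathcal L$ be the family of nonempty subsets of $[k]$ of size at most $r$. For $P\subseteq[k]$, let $\mathcal L_P$ consist of the members of $\mathcal L$ that meet $P$. For distributions $\nu,\nu'$ on $\mathcal L$, define
$$\tau_n(\nu',\nu)=\max_{|P|\le3n}|\nu'(\mathcal L_P)-\nu(\mathcal L_P)| .$$
This satisfies the triangle inequality, and it is at most $\min\{1,\|\nu'-\nu\|_1\}$.

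An *$n$-box* is a product $Q=\prod_{\iota\in J}Q_\iota$ of $n$-element subsets of $[K]$. The next lemma shows that a random box is a faithful sample, even if the set $P$ is chosen after the box.

**Lemma 7.** *Let $A$ be a sufficiently large absolute constant, and let $Ar^4/3\le n\le K$. There are $d$ and $\delta>0$, independent of $J$, with the following property.*

*Let $\phi_y$ be a distribution on $\mathcal L$ for each $y\in[K]^J$. Suppose that, for every $\mathcal A\subseteq\mathcal L$, the function $y\mapsto\phi_y(\mathcal A)$ has all influences $\mathrm{Inf}^{\le d}_\iota$ at most $\delta$. Let $\nu$ and $\nu_Q$ be the averages of $\phi_y$ over $[K]^J$ and over a uniformly random $n$-box $Q$. Then*
$$\mathbb E_Q\,\tau_n(\nu_Q,\nu)\le\frac1{12r}.$$

*Proof.* Choose $y,y'$ independently and uniformly from $Q$. The pairs $(y_\iota,y'_\iota)$ are independent. Each pair is two copies of a uniform element with probability $1/n$, and is otherwise a uniform pair of distinct elements. This is the noise distribution with $\lambda+(1-\lambda)/K=1/n$, so $0\le\lambda\le1/n$. Fact B, with $\eta$ to be chosen, gives
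$$\mathbb E\,\nu_Q(\mathcal A)^2\le\nu(\mathcal A)^{2-2/n}+\eta\qquad\text{for all }\mathcal A\subseteq\mathcal L.\tag{2}$$

Let $p(c)=\nu(\mathcal L_{\{c\}})$ and $p_Q(c)=\nu_Q(\mathcal L_{\{c\}})$. Then $\sum_cp(c)\le r$. Call $c$ *light* if $p(c)<n^{-4}$, and *heavy* otherwise.

*Light colors.* By (2), and since $n\ge4$,
$$\mathbb E\sum_{c\text{ light}}p_Q(c)^2\le r\,n^{-4(1-2/n)}+k\eta\le r/n^2+k\eta .$$
Suppose $|P|\le3n$, and delete the light colors from $P$. This lowers $\nu(\mathcal L_P)$ by at most $3/n^3$. It lowers $\nu_Q(\mathcal L_P)$ by at most $\big(3n\sum_{c\text{ light}}p_Q(c)^2\big)^{1/2}$. This last bound does not depend on $P$, and its expectation is at most $(3r/n+3nk\eta)^{1/2}$.

*Heavy colors.* There are at most $rn^4$ heavy colors. Partition $\mathcal L$ into classes $\mathcal A_1,\dots,\mathcal A_M$ according to which heavy colors a member contains. Then $M\le(rn^4+1)^r\le n^{6r}$. If $P$ contains only heavy colors, then $\mathcal L_P$ is a union of classes.

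Write $\nu_i=\nu(\mathcal A_i)=\mathbb E\,\nu_Q(\mathcal A_i)$. By (2), Cauchy–Schwarz and concavity,
$$\begin{aligned}
\mathbb E\sum_i|\nu_Q(\mathcal A_i)-\nu_i|
&\le\sum_i\sqrt{\nu_i}\,\sqrt{\nu_i^{1-2/n}-\nu_i}+M\sqrt\eta\\
&\le\Big(\sum_i\nu_i^{1-2/n}-1\Big)^{1/2}+M\sqrt\eta\\
&\le(M^{2/n}-1)^{1/2}+M\sqrt\eta .
\end{aligned}$$

Since $\ln n\le4n^{1/4}$, we have $M^{2/n}\le\exp(48rn^{-3/4})=1+O(A^{-3/4}r^{-2})$. So the expected value of $\tau_n$ is $O(A^{-3/8}/r)$, plus terms that vanish with $\eta$. Choose $A$ large, and then $\eta$ small. ∎

### 3.3 The Reduction

Let $n_j=\lfloor(k_j-1)/2\rfloor$ for $j\in[m]$, so that $2n_j+1\le k_j\le3n_j$. Choose $d$ and $\delta$ so that Lemma 7 holds for all of $n_1,\dots,n_m$. Put
$$D=144r^2|\mathcal L|,\qquad\epsilon=\min\Big\{\frac1k,\ \frac{\delta^2}{48\,r\,d\,2^{|\mathcal L|}}\Big\}.$$
Note that $D\ge k$.

Take a game from Fact A with this $\epsilon$. Let $J=[R]\times\{1,2\}$. For each edge $e$, fix a bijection $\sigma_e:[2R]\to J$ whose first component is $\pi_e$. If $y\in[K]^J$, then $y\circ\sigma_e\in[K]^{2R}$.

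The network has the following nodes. The integers $Z$ and $N$ are specified below.

- **Clients.** Each $(w,x,i,z)\in W\times[K]^{2R}\times[D]\times[N]$ is a node with $r$ cards.
- **Anchor.** One node with $r$ cards is adjacent to all clients.
- **Hubs.** A *type* of level $j$ consists of a vertex $u\in U$, an $n_j$-box $Q$, edges $e_i=uw_i$ of the game, and points $y^i\in Q$, for $i\in[D]$. Repetitions are allowed. A hub of this type has $k_j$ cards. It is adjacent to the clients $(w_i,\,y^i\circ\sigma_{e_i},\,i,\,z)$ for all $i\in[D]$ and $z\in[N]$. We call the $N$ edges with a given $i$ its $i$-th *bundle*.

Let $H_j$ be the number of types of level $j$, and let $Z=(|W|K^{2R})^2\prod_jH_j$. We take $Zk_j/H_j$ hubs of each type of level $j$. The total number of hubs is $H=Z\sum_jk_j$. Finally, let $N=|W|K^{2R}(H+1)^2$.

The graph is simple and bipartite. It has polynomial size, since $m,K,R,D$ are constants. In a uniformly random hub of level $j$, the vertex $u$ and the box $Q$ are uniform and independent. Given these, the pairs $(e_i,y^i)$ are independent and uniform.

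Every hub has degree $DN$. For a hub $v$ of level $j$, put
$$\kappa(v)=k_j\,CF(v)/(DN)^2 .$$
Let $\bar\kappa$ be the mean of $\kappa(v)$ when we choose a uniform level and then a uniform hub of that level.

The hubs contribute exactly $m\bar\kappa Z(DN)^2$ to $CF_G$. The anchor contributes at most $(|W|K^{2R}DN)^2\le Z(DN)^2$. Each client has degree at most $H+1$, so the clients contribute at most $DN^2$ in total. Therefore
$$m\bar\kappa\le\frac{CF_G}{Z(DN)^2}\le m\bar\kappa+2.\tag{3}$$

### 3.4 Analysis

**Lemma 8.** *For a yes-instance, there is a feasible coloring with colors in $[k]$ and $\bar\kappa\le5$.*

*Proof.* Fix a labeling that satisfies a $1-\epsilon$ fraction of the edges. Give color $k$ to the edges at the anchor. Give the $i$-th bundle of a hub the color $y^i_{\sigma_{e_i}(a_{w_i})}$ if $e_i$ is satisfied, and the color $k$ otherwise.

Client $(w,x,i,z)$ sees only the colors $k$ and $x_{a_w}$. A hub sees only colors in $\{k\}\cup Q_{(a_u,1)}\cup Q_{(a_u,2)}$, and there are at most $2n_j+1$ of these. So the coloring is feasible.

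The mean of $CF(v)/(DN)^2$ on level $j$ is the probability that two independently chosen bundles $i,i'$ of a random hub have the same color. We have $i=i'$ with probability $1/D$, and $e_i$ is unsatisfied with probability at most $\epsilon$. In all other cases, condition on $u$, $Q$, $e_i$ and bundle $i'$. The color of bundle $i$ is then uniform on a set of size $n_j$. So the mean of $\kappa$ is at most $k_j(1/D+\epsilon+1/n_j)\le5$. ∎

Now fix a no-instance and a feasible coloring with colors in $[k]$. We use the following distributions on $\mathcal L$.

- $\phi^w_x$ is the distribution of the palette of $(w,x,i,z)$, for uniform $i$ and $z$.
- $\phi^u_y$ is the average of $\phi^w_{y\circ\sigma_e}$ over the edges $e=uw$ at $u$.
- $\nu^u$ and $\nu^u_Q$ are the averages of $\phi^u_y$ over all $y$ and over $y\in Q$.
- $\nu_v$ is the distribution of the palette of a uniform neighbor of the hub $v$.

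**Lemma 9.** *For a uniform hub $v$ of level $j$, with vertex $u$, we have $\mathbb E\,\tau_{n_j}(\nu_v,\nu^u)\le1/(4r)$.*

*Proof.* Call $u$ *bad* if $\phi^u$ violates the hypothesis of Lemma 7. We first bound the fraction of bad vertices by constructing a labeling.

For bad $u$, choose $\mathcal A$ and $\iota$ such that $y\mapsto\phi^u_y(\mathcal A)$ has $\mathrm{Inf}^{\le d}_\iota>\delta$. Label $u$ by the first component of $\iota$. By convexity, for at least a $\delta/2$ fraction of the edges $e=uw$ at $u$, the coordinate $\sigma_e^{-1}(\iota)$ has influence at least $\delta/2$ on $x\mapsto\phi^w_x(\mathcal A)$.

For each $w$, at most $2d\,2^{|\mathcal L|}/\delta$ coordinates have influence at least $\delta/2$ for some $\mathcal A$. Label $w$ by a uniformly random one of them, if there is one. The expected fraction of satisfied edges is at least
$$\Pr[u\text{ is bad}]\cdot\frac{\delta^2}{4d\,2^{|\mathcal L|}} .$$
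This is at most $\epsilon$, so $\Pr[u\text{ is bad}]\le1/(12r)$. With Lemma 7, we get $\mathbb E\,\tau_{n_j}(\nu^u_Q,\nu^u)\le2/(12r)$.

Given $u$ and $Q$, the vector $\nu_v$ is an average of $D$ independent probability vectors, one for each bundle, and its mean is $\nu^u_Q$. Hence $\mathbb E\|\nu_v-\nu^u_Q\|_2^2\le1/D$, and
$$\mathbb E\|\nu_v-\nu^u_Q\|_1\le\sqrt{|\mathcal L|/D}=\frac1{12r}.$$
The triangle inequality completes the proof. ∎

**Lemma 10.** *For a no-instance, every feasible coloring with colors in $[k]$ has $\bar\kappa\ge\gamma^2T/8$.*

*Proof.* Choose $u$ uniformly. For each $j\in[m]$, choose a uniform hub $v_j$ of level $j$ with vertex $u$. Let $v_0$ be the anchor. For $0\le j\le m$, let $P_j$ be the set of colors that occur at $v_j$ but at none of $v_0,\dots,v_{j-1}$. These sets are disjoint, and $|P_j|\le k_j$.

Let $j\ge1$. At most $\sum_{i<j}k_i\le2k_j/T$ colors occur at $v_0,\dots,v_{j-1}$. By Cauchy–Schwarz, the fraction of the edges at $v_j$ that have one of these colors is at most $\sqrt{2\kappa(v_j)/T}$. Every other edge at $v_j$ leads to a client whose palette meets $P_j$. Therefore
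$$\nu^u(\mathcal L_{P_j})\ge1-\sqrt{2\kappa(v_j)/T}-\tau_{n_j}(\nu_{v_j},\nu^u).$$

Every client palette meets $P_0$, so it meets at most $r-1$ of the sets $P_1,\dots,P_m$. Thus the left sides sum to at most $r-1$.

Sum over $j$, divide by $m$, and take expectations. Lemma 9 and Jensen's inequality give
$$\gamma\le\sqrt{2\bar\kappa/T}+\frac1{4r}.$$
Since $\gamma\ge1/m\ge1/(2r)$, we conclude that $\sqrt{2\bar\kappa/T}\ge\gamma/2$. ∎

*Proof of Proposition 6.* By (3) and Lemma 8, a yes-instance has $OPT\le6mZ(DN)^2$.

For a no-instance, take any feasible coloring, possibly with more than $k$ colors. Map its colors independently and uniformly into $[k]$. No palette grows. The expected increase of $CF(v)$ is at most $d_v^2/k$, which is at most $CF(v)$ by (1). So some feasible coloring with colors in $[k]$ costs at most $2\,OPT$. By (3) and Lemma 10,
$$OPT\ge\frac{\gamma^2T}{16}\,mZ(DN)^2 .$$
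The two bounds differ by the factor $\gamma^2T/96$. ∎

## 4 Networks with Single-Card Nodes

All edges at a single-card node have the same color, which we call the color of the node.

**Theorem 11.** *Fix $S$ with $1\in S$ and $|S|\ge2$, and let $q=\min(S\setminus\{1\})$. Soft edge coloring on $S$-networks has a deterministic polynomial-time $(k+q-1)/q$-approximation. If $k>q$, then it is NP-hard to approximate within $k/q-\epsilon$, for every $\epsilon>0$.*

### 4.1 Algorithm

We use the randomized rule of [1], with $q$ colors. Consider the equivalence relation on edges generated by sharing a single-card end. Give each class an independent uniform color from $[q]$. The result is feasible.

Suppose the classes contain $w_1,w_2,\dots$ edges at $v$. Then
$$\mathbb E\,CF(v)=\frac{d_v^2}{q}+\Big(1-\frac1q\Big)\sum_iw_i^2 .$$
Every feasible coloring has $CF(v)\ge\max\{d_v^2/k,\ \sum_iw_i^2\}$. So the expected ratio is at most $k/q+1-1/q$. Conditional expectations make the rule deterministic.

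### 4.2 NP-Hardness

Let $\Phi$ be an instance of monotone not-all-equal 3SAT, which is NP-complete [15]. Each clause is a set of three variables that must not all receive the same bit.

**Lemma 12.** *For fixed $q\ge2$, we can build in polynomial time two networks of size $O(|\Phi|)$, each with pairwise nonadjacent nodes called terminals.*

- *The network $X$ has $q+1$ terminals with one card. Its other nodes have $1$ or $q$ cards.*
- *The network $X'$ has $s=q(q+1)$ terminals. All of its nodes have $q$ cards.*

*Both networks have the following properties.*

*(i) Suppose $\Phi$ is satisfiable, and assign distinct colors to the terminals. Then there is a feasible coloring with only these colors in which each terminal sees just its own color.*

*(ii) Suppose $\Phi$ is unsatisfiable. Then in every feasible coloring, two terminals have a color in common.*

*Proof.* **The network $X$.** Let the terminals be $a_0,\dots,a_q$, and write $\bar j$ for $j\bmod3$. For each variable $x$, create single-card nodes $x_0,\dots,x_4$.

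For each $x_j$ and each terminal $a\notin\{a_{\bar j},a_{\overline{j+1}}\}$, add a *guard*. This is a $q$-card node adjacent to $x_j$ and to all terminals except $a$.

A *test* on three nodes is a new $q$-card node adjacent to these three and to $a_3,\dots,a_q$. For $0\le j\le3$, add tests on $(x_j,x_{j+1},a_{\overline{j+2}})$ and on $(x_j,x_{j+1},a_{\bar j})$. For each clause $\{x,y,z\}$, add a test on $(x_0,y_4,z_2)$.

Suppose the terminals have distinct colors, say color $i$ at $a_i$. The guards are feasible exactly when each $x_j$ has color $\overline{j+\beta(x_j)}$ for a bit $\beta(x_j)$. A test is then feasible exactly when its three nodes do not have three different colors.

The two tests on $x_j$ and $x_{j+1}$ forbid the bit pairs $(0,0)$ and $(1,1)$, respectively. So the bits alternate, and $x_0,x_2,x_4$ carry the same bit. The test of a clause sees the colors $\beta(x_0)$, $1+\beta(y_4)$ and $2+\beta(z_2)$ modulo $3$. These are all different exactly when the three bits are equal. This proves (i) and (ii) for $X$.

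**The network $X'$.** Start from $X$ and give every node $q$ cards. Add disjoint sets $F_0,\dots,F_q$ of $q-1$ new terminals each. Replace each node $v=x_j$ by a clique $v^0,\dots,v^q$. Join $v^i$ to $F_i$ and to all neighbors of $v$.

For (i), give each edge at a new terminal the color of that terminal. Give all other edges at $v^0,\dots,v^q$ the color that $v$ has in $X$.

For (ii), suppose the terminals have pairwise disjoint palettes. Merging colors preserves feasibility, so we may assume that each terminal sees a single color.

A guard of $v$ then sees exactly the colors of $q$ old terminals. So the palette of $v^i$ consists of the colors of $F_i$ and one color $c_i$ of an old terminal. The clique edges force $c_0=\dots=c_q$.

Every neighbor of $v$ sees this common color. Otherwise it would need a color from each of the $q+1$ sets $F_i$. Giving this color to $v$ yields a feasible coloring of $X$ with distinct terminal colors. Hence $\Phi$ is satisfiable. ∎

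*Proof of the hardness part of Theorem 11.* Take single-card nodes $z_1,\dots,z_k$. On every $(q+1)$-subset of them, place a copy of $X$ with that subset as its terminals. Attach to each $z_i$ a path of $N$ new single-card nodes. Join all path nodes to one hub with $k$ cards.

In any coloring, the nodes other than the hub contribute $O(N+|\Phi|^2)$. If $\Phi$ is satisfiable, the $z_i$ can have $k$ distinct colors, and the hub then contributes $kN^2$. If not, the $z_i$ have at most $q$ distinct colors, and the hub contributes at least $k^2N^2/q$. Take $N$ to be a large constant multiple of $|\Phi|$. ∎

### 4.3 Unbounded Card Counts and Min-Max Edge $q$-Coloring

Giving all edges one color is an $|E|$-approximation for both problems in the next theorem. So the exponent in it is best possible.

**Theorem 13.** *For every $\epsilon>0$, the following are NP-hard to approximate within $|E|^{1-\epsilon}$:*

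*(a) min-max edge $q$-coloring, for every fixed $q\ge2$;*

*(b) soft edge coloring on $\{1,2,k\}$-networks, where $k$ is part of the input.*

*Proof.* Let $D$ be a large constant, and let $p$ be a prime with $|\Phi|\le p\le2|\Phi|$. We may assume $p>\max\{qD,s\}$. Implied constants below depend on $q$ and $D$.

Take the points of $\mathbb F_p^D$ as nodes. Consider the $qD$ directions $(1,i,\dots,i^{D-1})$ for $i\in[qD]$. Any $D$ of them form a basis. For every line in one of these directions, and every $s$-subset of that line, place a copy of $X'$ with that subset as its terminals.

The copies that contain a given point have $O(p^s)$ edges in total. So $|E|=O(p^{D+s})$.

*The satisfiable case.* Give each point its own color and apply Lemma 12(i). Every color class has $O(p^s)$ edges.

*The unsatisfiable case.* Fix an edge $q$-coloring. We claim that some color occurs at $\Omega(p^D)$ points.

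On each of our lines, take a maximal set of points with pairwise disjoint palettes. By Lemma 12(ii), it has fewer than $s$ members. The union of their palettes has at most $qs$ colors and meets every palette on the line. Call it the *cover* of the line.

Each point $z$ has at most $q$ colors and lies on $qD$ lines. So one of its colors, $c(z)$, belongs to the covers of at least $D$ of these lines. By the pigeonhole principle, there is a set $B$ of points, of density at least $2^{-qD}$, for which the same $D$ directions work. Use these directions as coordinate axes, and redefine $c(z)=*$ for $z\notin B$. Then $c$ takes at most $qs+1$ values on every axis-parallel line.

Let $z=(z_1,\dots,z_D)$ be uniform, and let $z_{-i}$ denote all coordinates except $z_i$. Since the coordinates are independent, the entropy of $c=c(z)$ satisfies
$$H(c)=\sum_iI(c;z_i\mid z_1,\dots,z_{i-1})\le\sum_iI(c;z_i\mid z_{-i})\le D\log(qs+1).$$
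Let $\mu$ be the largest probability of a value other than $*$. Then $H(c)\ge2^{-qD}\log(1/\mu)$. So $\mu=\Omega(1)$, which proves the claim.

(a) The points are pairwise nonadjacent, so in the unsatisfiable case some color class has $\Omega(p^D)$ edges. The gap is $\Omega(p^{D-s})$. This exceeds $|E|^{1-\epsilon}$ when $D$ is large.

(b) Take $q=2$. Give the points one card each, and join them to a new hub with $k=p^D$ cards. In any coloring, $CF_G$ is at most $2|E|$ times the size of the largest color class. So the satisfiable case has $OPT=O(p^{D+2s})$. In the unsatisfiable case, the claim shows that the hub alone contributes $\Omega(p^{2D})$. The gap $\Omega(p^{D-2s})$ again exceeds $|E|^{1-\epsilon}$ when $D$ is large. ∎
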